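# Optimal Performance Guarantees for Minimax Classification with 0-1 Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) minimize the worst-case probability of error over the distributions whose feature expectations lie in confidence intervals, and the optimal value is an upper bound for their risk. With $n$ samples, $m$ features, and confidence $1-\delta$, this bound is known to exceed the smallest minimax risk by $O(B\sqrt{\log(m/\delta)/n})$, where $B$ is the size of the parameters times the range of the features. This paper determines how far that guarantee can be improved. We show that it is tight, logarithm included, for every choice of confidence intervals. We then show that the same linear program, solved with intervals that need not contain the true expectations, still gives a valid bound after a rescaling. The excess becomes $O(\sqrt{B(\sqrt m+\log(1/\delta))/n})$, and decreases as $1/n$ if the smallest minimax risk is zero. Lower bounds for confidence regions of any shape then identify the optimal rate up to universal constants. For binary features, the worst-case sample complexity is $m^{(1+o(1))m}$ with confidence intervals and $m^{(1/2+o(1))m}$ with the best confidence regions, even for linearly separable data.

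## 1 Introduction

Techniques based on robust risk minimization (RRM) build a set of plausible distributions from training samples and select the rule with the smallest worst-case loss over that set, see e.g., [2–4]. If the set contains the distribution that generated the samples, the optimal value bounds the risk without any test data. The minimax risk classifiers (MRCs) of Mazuelas, Zanoni, and Pérez [1] apply this idea to the 0-1 loss and to unrestricted rules. Their uncertainty sets are given by confidence intervals for the expectations of $m$ features, and learning amounts to solving a linear program.

Such a bound is useful only if it is close to its limit for infinitely many samples, the smallest minimax risk. Theorem 3 in [1] controls the difference by the product of a parameter norm and the width of the intervals. Later work covers infinite instance sets and other losses [5, 6] and makes the optimization faster [7]. The generalization bounds in this line of work keep the same product form, which already appears for maximum entropy estimation [8]. To the best of our knowledge, it was not known whether this product is necessary, whether other uncertainty sets can do better, or how large the product can be for simple features.

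This paper answers the three questions through the following results.

- A lower bound showing that the guarantee in [1] is tight for all confidence intervals, however they are computed (Theorem 1 in Section 2).
- Uncertainty sets that use the linear program of [1] and reduce the dependence on the parameter norm to its square root (Theorems 2 and 3 in Section 3). They rest on a new concentration inequality for sample means.
- A matching lower bound for confidence regions of any shape (Theorem 4 in Section 3).
- The sharp, superexponential sample complexity of MRCs with binary features (Theorem 5 in Section 4).

Table 1 summarizes the rates. Related work is discussed after each result, and the proofs are in the appendices.

**Table 1:** Optimal worst-case guarantees. Rates are truncated at 1 and hold up to universal constants.

| Uncertainty set | Excess over the smallest minimax risk | Samples for $m$ binary features |
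|---|---|---|
| Confidence intervals | $B\sqrt{\log(m/\delta)/n}$ | $m^{(1+o(1))m}$ |
| Any confidence region | $\sqrt{B(\min\{B,\sqrt m\}+\log(1/\delta))/n}$ | $m^{(1/2+o(1))m}$ |

*Notation:* vectors and matrices are written in bold. For a vector $\mathbf v$, $v^{(l)}$ is its $l$-th component and $|\mathbf v|$ its component-wise absolute value, and $\preceq$ compares vectors component-wise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_{\mathcal S}$ for the indicator vector of a set $\mathcal S$, $\mathbf e_l$ for a standard basis vector, and $\mathbb I\{\cdot\}$ for the indicator of an event. Distributions and rules are in upright font, KL is the Kullback–Leibler divergence, and logarithms are natural. In the statements of the theorems, $c$ and $C$ are positive universal constants.

## 2 Minimax-risk classification with confidence intervals

This section sets up MRCs for general confidence regions and then shows that the existing guarantee cannot be improved by a better choice of intervals.

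### 2.1 Problem formulation and existing guarantees

Instances and labels belong to finite sets $\mathcal X$ and $\mathcal Y$. A rule $\mathrm h$ assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$, and its expected loss under a distribution $\mathrm p$ is
$$\ell(\mathrm h,\mathrm p)=\sum_{x,y}\mathrm p(x,y)(1-\mathrm h(y|x)).$$
The $n$ training samples are drawn independently from $\mathrm p^*$, and $R(\mathrm h)=\ell(\mathrm h,\mathrm p^*)$ is the risk. For a feature mapping $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$, let $\boldsymbol\tau_\infty=\mathbb E_{\mathrm p^*}\Phi$, let $\boldsymbol\tau_n$ be the sample average of $\Phi$, and let $d^{(l)}=\max\Phi^{(l)}-\min\Phi^{(l)}$.

A *confidence region* at level $1-\delta$ is a set $\mathcal T\subseteq\mathbb R^m$, computed from the samples, such that $\mathbb P\{\boldsymbol\tau_\infty\in\mathcal T\}\ge1-\delta$ for every $\mathrm p^*$. It may have any shape, use the samples in any way, be randomized, and be tailored to $\Phi$, $n$, and $\delta$. It defines an uncertainty set and a minimax risk
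$$\mathcal U^{\mathcal T}=\{\mathrm p:\ \mathbb E_{\mathrm p}\Phi\in\mathcal T\},\qquad R^{\mathcal T}=\min_{\mathrm h}\sup_{\mathrm p\in\mathcal U^{\mathcal T}}\ell(\mathrm h,\mathrm p),$$
with $\sup\emptyset=0$. Any minimizer is an MRC, and its risk is at most $R^{\mathcal T}$ whenever $\boldsymbol\tau_\infty\in\mathcal T$.

For a box $\mathcal T=\{\boldsymbol\tau:\mathbf a\preceq\boldsymbol\tau\preceq\mathbf b\}$ we write $\mathcal U^{\mathbf a,\mathbf b}$, $R^{\mathbf a,\mathbf b}$, and $\mathrm h^{\mathbf a,\mathbf b}$. The smallest loss of $\mathrm h^{\mathbf a,\mathbf b}$ over $\mathcal U^{\mathbf a,\mathbf b}$ is denoted by $L^{\mathbf a,\mathbf b}$. By *confidence intervals* we mean a confidence region that is always a box. For a single point we write $R^{\boldsymbol\tau}$, and $R^{\boldsymbol\tau_\infty}$ is the *smallest minimax risk*.

We call a function $f=-\Phi^{\mathrm T}\boldsymbol\mu-\nu$ *feasible* if
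$$\sum_{y\in\mathcal Y}(1-f(x,y))_+\le1\quad\text{for all }x\in\mathcal X.$$
A feasible function is nonnegative, and some rule satisfies $1-\mathrm h(y|x)\le f(x,y)$ everywhere. For $\mathcal Y=\{-1,1\}$, feasibility means that $f\ge0$ and $f(x,1)+f(x,-1)\ge1$ for all $x$.

Let $\mathbf a=\boldsymbol\tau-\lambda\mathbf d$ and $\mathbf b=\boldsymbol\tau+\lambda\mathbf d$, with $\lambda\ge0$ and $\mathcal U^{\mathbf a,\mathbf b}\neq\emptyset$. Theorem 1 in [1] gives the linear program
$$R^{\mathbf a,\mathbf b}=\min\big\{-\boldsymbol\tau^{\mathrm T}\boldsymbol\mu-\nu+\lambda\,\mathbf d^{\mathrm T}|\boldsymbol\mu|\ :\ -\Phi^{\mathrm T}\boldsymbol\mu-\nu\text{ is feasible}\big\}.\tag{1}$$
As in [1], let $M_\Phi$ be the largest value of $\|\boldsymbol\mu\|_2$ among the minimum-norm solutions of (1) with $\lambda=0$, for $\boldsymbol\tau$ in the convex hull of the range of $\Phi$. We set
$$B_\Phi=M_\Phi\|\mathbf d\|_2 .$$
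Theorem 3 in [1] states that the intervals given by Hoeffding's inequality satisfy, with probability at least $1-\delta$,
$$R(\mathrm h^{\mathbf a,\mathbf b})\le R^{\mathbf a,\mathbf b}\le R^{\boldsymbol\tau_\infty}+B_\Phi\sqrt{\frac{2\log(2m/\delta)}{n}}.\tag{2}$$

### 2.2 Limits of confidence intervals

The first result shows that every factor in (2) is needed.

**Theorem 1.** Let $m\ge2$, $B\ge3$, $n\ge1$, and $\delta\in(0,1/10]$. There are a two-label feature mapping $\Phi$ with $m$ components and $B_\Phi\le B$, and a distribution $\mathrm p^*$, with the following property. For any confidence intervals at level $1-\delta$, with probability at least $1/5$ every MRC satisfies
$$R^{\mathbf a,\mathbf b}\ \ge\ R(\mathrm h^{\mathbf a,\mathbf b})\ \ge\ R^{\boldsymbol\tau_\infty}+c\min\Big\{1,\ B\sqrt{\frac{\log(m/\delta)}{n}}\Big\}.$$

*Proof.* See Appendix B.

The bound concerns the actual risk of the MRC as well as its guarantee. The distribution is fixed before the intervals are chosen, so the result covers variance-adaptive and asymmetric intervals, and even intervals designed to perform well at this particular $\mathrm p^*$. Such intervals could spend the error probability unevenly across features. The factor $\log m$ is therefore obtained by hiding a sparse set of shifted features, using the second-moment method from sparse signal detection [9].

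Since $\mathbf d^{\mathrm T}|\boldsymbol\mu|\le\|\mathbf d\|_2\|\boldsymbol\mu\|_2$, the theorem also applies to versions of (2) stated with an L1 norm, such as those in [5].

## 3 Optimal performance guarantees

This section constructs confidence regions that escape Theorem 1, bounds their minimax risk, and shows that no confidence region has a better worst-case rate.

### 3.1 Performance bounds from narrow intervals

Intervals that contain $\boldsymbol\tau_\infty$ generally need width of order $1/\sqrt n$. The next result shows that width of order $1/(\varepsilon n)$ suffices to contain the expectation of some mixture $(1-\varepsilon)\mathrm p^*+\varepsilon\mathrm q$. Because the 0-1 loss is bounded, such a mixture is enough to bound the risk.

**Theorem 2.** Let $\varepsilon,\delta\in(0,1)$ and
$$\lambda_1=\frac{\pi}{\varepsilon n}\Big(136\sqrt m+\log\frac1\delta\Big),\qquad\lambda_2=\frac{\pi}{\varepsilon n}\Big(\varepsilon\sqrt n+\log\frac1\delta\Big).$$
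Each of the sets
$$\begin{aligned}\mathcal T_1&=\{\boldsymbol\tau:\ |(1-\varepsilon)\boldsymbol\tau+\varepsilon\,\mathbb E_{\mathrm q}\Phi-\boldsymbol\tau_n|\preceq\lambda_1\mathbf d\ \text{ for some distribution }\mathrm q\},\\ \mathcal T_2&=\{\boldsymbol\tau:\ \|(1-\varepsilon)\boldsymbol\tau+\varepsilon\,\mathbb E_{\mathrm q}\Phi-\boldsymbol\tau_n\|_2\le\lambda_2\|\mathbf d\|_2\ \text{ for some distribution }\mathrm q\}\end{aligned}$$
is a confidence region at level $1-\delta$. In addition, for $\mathbf a=\boldsymbol\tau_n-\lambda_1\mathbf d$ and $\mathbf b=\boldsymbol\tau_n+\lambda_1\mathbf d$, every $\mathrm p\in\mathcal U^{\mathcal T_1}$ satisfies
$$\frac{L^{\mathbf a,\mathbf b}-\varepsilon}{1-\varepsilon}\le\ell(\mathrm h^{\mathbf a,\mathbf b},\mathrm p)\le\frac{R^{\mathbf a,\mathbf b}}{1-\varepsilon}.\tag{3}$$

*Proof.* See Appendix C.

No new optimization is required. One runs Algorithm 1 of [1] with half-widths $\lambda_1\mathbf d$ and rescales its two performance bounds as in (3). The region $\mathcal T_2$ is needed only to obtain the optimal rate when $B_\Phi<\sqrt m$. The numerical constants have not been optimized.

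Mixtures of this form are the contamination neighborhoods of robust statistics [10]. For RRM with divergences, it is known that valid bounds do not require covering $\mathrm p^*$ [11, 12]. The main point of Theorem 2 is the width $\lambda_1$, since relative deviation bounds based on the pseudo-dimension [13] would give $m\log n$ in place of $\sqrt m$.

We obtain $\sqrt m$ by bounding an offset complexity, in the sense of [14], through Stein's identity [15]. The logarithm is avoided with a square-root regularizer. This device comes from bandit algorithms [16], and it was used in [17] to prove Spencer's discrepancy theorem [18].

### 3.2 Finite-sample generalization bounds

For $B>0$, define
$$\kappa=\frac{B\,\big(\min\{B,\sqrt m\}+\log(1/\delta)\big)}{n}.\tag{4}$$

**Theorem 3.** In the setting of Theorem 2, let $\varepsilon\le1/2$, and let $\boldsymbol\mu_\infty,\nu_\infty$ be any solution of (1) for $\boldsymbol\tau=\boldsymbol\tau_\infty$ and $\lambda=0$. With probability at least $1-2\delta$,
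$$R(\mathrm h^{\mathbf a,\mathbf b})\le\frac{R^{\mathbf a,\mathbf b}}{1-\varepsilon}\le(1+4\varepsilon)R^{\boldsymbol\tau_\infty}+4\lambda_1\,\mathbf d^{\mathrm T}|\boldsymbol\mu_\infty|.\tag{5}$$
For each $i\in\{1,2\}$, with probability at least $1-2\delta$, we have $\mathrm p^*\in\mathcal U^{\mathcal T_i}$ and
$$R^{\mathcal T_i}\le(1+4\varepsilon)R^{\boldsymbol\tau_\infty}+4\lambda_iB_\Phi.\tag{6}$$
In particular, suppose that $B_\Phi\le B$ and $R^{\boldsymbol\tau_\infty}\le R_0$.

1. If $B\ge\sqrt m$ and $\varepsilon=\min\{1/2,\sqrt{\kappa/R_0}\}$, then (6) gives $R^{\mathcal T_1}\le R^{\boldsymbol\tau_\infty}+C(\sqrt{R_0\kappa}+\kappa)$.
2. If $B<\sqrt m$ and $\varepsilon=\min\{1/2,\sqrt\kappa\}$, then (6) gives $R^{\mathcal T_2}\le R^{\boldsymbol\tau_\infty}+C(\sqrt\kappa+\kappa)$.

*Proof.* See Appendix D.

Taking $R_0=1$ shows that an excess of order $\min\{1,\sqrt\kappa\}$ is always achievable, for any number of labels. When $B\ge\sqrt m$, the number of samples needed is linear in $B$, whereas it is quadratic in (2). When also $R^{\boldsymbol\tau_\infty}=0$, the choice $\varepsilon=1/2$ gives a bound of order $\kappa$, which decreases as $1/n$. The values $B$ and $R_0$ serve only to tune $\varepsilon$, and the bounds (3) are valid for every $\varepsilon$ fixed in advance.

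Appendix D also shows that the right side of (6) bounds the risk of the MRC learned from the point estimate $\boldsymbol\tau_n$. Hence the guarantees for point estimates in Theorem 3 of [1] admit the same improvement.

### 3.3 Lower bounds for general confidence regions

The next result matches Theorem 3.

**Theorem 4.** Let $m\ge4$, $B\ge12$, $n\ge1$, $\delta\in(0,1/10]$, and $R_0\in[0,1/4]$. There is a two-label feature mapping $\Phi$ with $m$ components and $B_\Phi\le B$ with the following property. For any confidence region $\mathcal T$ at level $1-\delta$, there is a distribution $\mathrm p^*$ with $R^{\boldsymbol\tau_\infty}=R_0$ such that, with probability at least $1/5$,
$$R^{\mathcal T}\ge R^{\boldsymbol\tau_\infty}+c\min\{1,\ \sqrt{R_0\kappa}+\kappa\}.$$

*Proof.* See Appendix E.

Theorems 3 and 4 show that the optimal worst-case excess is $\Theta(\min\{1,\sqrt\kappa\})$, jointly in $B$, $m$, $n$, and $\delta$. For $B\ge\sqrt m$ they also give the optimal dependence on the smallest minimax risk. The proof combines Assouad's method [19] with rare instances on which the features are large. Their frequencies are hard to estimate, and feature expectations cannot distinguish them from ordinary misclassifications.

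The closest optimality result for RRM that we know of is [20]. It shows that relative-entropy uncertainty sets are optimal asymptotically, when the failure probability decreases exponentially with $n$. The results above hold for finite samples and concern uncertainty sets that constrain only the feature expectations.

## 4 Sample complexity with binary features

The examples in Theorems 1 and 4 use real-valued features with two very different scales. This section shows that $B_\Phi$ can be superexponential for features with values in $\{0,1\}$, and that MRCs then need superexponentially many samples. We take $\mathcal Y=\{-1,1\}$ and consider three types of feature mappings.

- **Type I:** general mappings with values in $\{0,1\}^{k+1}$.
- **Type II:** the threshold features of [1, Section 5], with $k+1$ thresholds, on a set of instances with $k+1$ binary attributes. The components are $\mathbb I\{y=i\}$ and $\mathbb I\{y=i\}\mathbb I\{x^{(j)}\le0\}$.
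- **Type III:** pairwise features on the whole cube $\{-1,1\}^k$, which encode the second-order marginals used in [21]. The components are $\mathbb I\{y=i\}$ and $\mathbb I\{y=i\}\mathbb I\{x^{(j)}\le0\}\mathbb I\{x^{(j')}\le0\}$ for $j\le j'$.

**Theorem 5.**

1. Every two-label feature mapping with values in $\{0,1\}^m$ satisfies $B_\Phi\le(m+1)(2\sqrt{m+1})^{m+1}$.
2. For every $k\ge2$ there is a number $\eta$, with $0<\eta\le k^{-(1/2+o(1))k}$, such that each of the three types has a feature mapping and a linearly separable distribution $\mathrm p^*$ with $R^{\boldsymbol\tau_\infty}=0$ and the following properties.
   - For any confidence region at level $1-\delta$, with probability at least $1-\delta-2\eta n$ every MRC has risk at least $1/2$.
   - For types I and II and any confidence intervals at level $1-\delta$, the same holds with probability at least $1-2\delta-2\eta\sqrt n$.

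*Proof.* See Appendix F.

Fix $\delta=1/10$ and a target excess of $1/4$. By the first part, together with (2) and Theorem 3, $m^{(1+o(1))m}$ samples suffice with confidence intervals and $m^{(1/2+o(1))m}$ suffice with $\mathcal T_1$. By the second part for type I, both exponents are optimal.

For pairwise features, the required sample size exceeds every fixed power of the number $2^k$ of instances. In contrast, empirical risk minimization over linear rules learns the same distributions to any constant error from $O(k)$ samples. The examples are built from the ill-conditioned binary matrices of Alon and Vu [22].

## 5 Conclusion

The finite-sample guarantee in [1] is optimal among uncertainty sets given by confidence intervals. Allowing a small contamination of the underlying distribution improves the dependence on the parameter norm quadratically, without changing the linear program. No confidence region for the feature expectations improves on the resulting rate $\sqrt\kappa$, and even the best regions can require superexponentially many samples for binary features.

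The lower bounds apply to methods whose guarantees come from such regions, and not to arbitrary learners. The optimal dependence on a small value of $R^{\boldsymbol\tau_\infty}$ when $B<\sqrt m$ is left open.

# Appendices

## A Auxiliary lemmas

Lemmas 1–3 are used for Theorem 2, and Lemma 4 for Theorems 1 and 5.

**Lemma 1.** Let $\mathbf S$ be positive semidefinite, $\mathbf D$ diagonal and positive definite, and $\beta>0$. Then
$$\operatorname{tr}\big(\mathbf S(\beta\mathbf S+\mathbf D)^{-1}\big)\le\sum_l\min\{1/\beta,\ S_{ll}/D_{ll}\}.$$

*Proof.* Let $\mathbf A=\beta\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$. The left side equals $\beta^{-1}\sum_l\big(1-[(\mathbf I+\mathbf A)^{-1}]_{ll}\big)$. By Cauchy–Schwarz, $[(\mathbf I+\mathbf A)^{-1}]_{ll}\ge1/(1+A_{ll})$. Each summand is therefore at most $A_{ll}/(1+A_{ll})\le\min\{1,A_{ll}\}$. ∎

In the next two lemmas, $\mathbf g$ is a standard Gaussian vector in $\mathbb R^n$. For a compact set $\mathcal V\subseteq[-1,1]^n$ and $\alpha>0$, let
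$$G_\alpha(\mathbf g)=\max_{\mathbf v\in\mathcal V}\big(\mathbf g^{\mathrm T}\mathbf v-\alpha\|\mathbf v\|_1\big).$$

**Lemma 2.** If $\mathcal V$ is the convex hull of $N$ points, then $\mathbb E\,G_\alpha\le48\sqrt N/\alpha$.

*Proof.* The points of $\mathcal V$ have components $\mathbf z_i^{\mathrm T}\mathbf w$, $i=1,\ldots,n$, for fixed $\mathbf z_i\in[-1,1]^N$ and $\mathbf w=(w_1,\ldots,w_N)$ in the probability simplex. Let $t=N^{-1/2}$ and
$$\varphi(u)=\alpha\big(\sqrt{t+|u|}-\sqrt t\big)^2 .$$
This function is twice continuously differentiable, with $0\le\varphi(u)\le\alpha|u|$ and $\varphi''(u)=\frac\alpha2\sqrt t\,(t+|u|)^{-3/2}$. Hence $G_\alpha$ is at most the maximum over the simplex of
$$F(\mathbf w)=\sum_ig^{(i)}\mathbf z_i^{\mathrm T}\mathbf w-\sum_i\varphi(\mathbf z_i^{\mathrm T}\mathbf w)+\frac{16}\alpha\sum_l\sqrt{w_l}.$$

The function $F$ is strictly concave. From now on, $\mathbf w=\mathbf w(\mathbf g)$ denotes its maximizer and $v_i=\mathbf z_i^{\mathrm T}\mathbf w$. All $w_l$ are positive, because the square root has infinite slope at zero. The Hessian of $-F$ at $\mathbf w$ is
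$$\mathbf H=\sum_i\varphi''(v_i)\mathbf z_i\mathbf z_i^{\mathrm T}+\mathbf D,\qquad\mathbf D=\frac4\alpha\operatorname{diag}\big(w_l^{-3/2}\big).$$
The implicit function theorem, applied to the Lagrange conditions, shows that $\mathbf w(\mathbf g)$ is continuously differentiable with
$$\frac{\partial\mathbf w}{\partial g^{(i)}}=\Big(\mathbf H^{-1}-\frac{\mathbf H^{-1}\mathbf 1\mathbf 1^{\mathrm T}\mathbf H^{-1}}{\mathbf 1^{\mathrm T}\mathbf H^{-1}\mathbf 1}\Big)\mathbf z_i .$$
These derivatives are bounded, since the eigenvalues of $\mathbf H$ are at least $4/\alpha$. Gaussian integration by parts gives
$$\mathbb E\sum_ig^{(i)}v_i\le\mathbb E\sum_i\mathbf z_i^{\mathrm T}\mathbf H^{-1}\mathbf z_i.\tag{7}$$

For $k\ge0$, let $\mathcal I_k=\{i:\ 4^kt\le t+|v_i|<4^{k+1}t\}$ and $\mathbf S_k=\sum_{i\in\mathcal I_k}\mathbf z_i\mathbf z_i^{\mathrm T}$. For $i\in\mathcal I_k$ we have $\varphi''(v_i)\ge\beta_k$, where $\beta_k=\alpha/(16\cdot8^kt)$. Thus $\mathbf H-\beta_k\mathbf S_k-\mathbf D$ is positive semidefinite. The diagonal entries of $\mathbf S_k$ are at most $|\mathcal I_k|$, so Lemma 1 gives
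$$\sum_{i\in\mathcal I_k}\mathbf z_i^{\mathrm T}\mathbf H^{-1}\mathbf z_i\le\sum_{l=1}^N\min\Big\{\frac{16\cdot8^kt}\alpha,\ \frac\alpha4|\mathcal I_k|\,w_l^{3/2}\Big\}.\tag{8}$$
For $k=0$, the right side is at most $16\sqrt N/\alpha$. For $k\ge1$ we split the coordinates into two groups.

- The coordinates with $\sqrt{w_l}\le4^kt$ contribute at most $\alpha|\mathcal I_k|4^{k-1}t$, because $\sum_lw_l=1$. This is at most $\sum_{i\in\mathcal I_k}\varphi(v_i)$, since $\varphi(v_i)\ge\alpha t(2^k-1)^2\ge\alpha t\,4^{k-1}$ on $\mathcal I_k$.
- There are at most $N16^{-k}$ other coordinates, and they contribute at most $16\cdot2^{-k}\sqrt N/\alpha$.

Summing (8) over $k$ yields
$$\sum_i\mathbf z_i^{\mathrm T}\mathbf H^{-1}\mathbf z_i\le\sum_i\varphi(v_i)+\frac{32\sqrt N}\alpha .$$
Together with (7) and $\sum_l\sqrt{w_l}\le\sqrt N$, this gives $\mathbb EF(\mathbf w)\le48\sqrt N/\alpha$. ∎

**Lemma 3.** For any compact $\mathcal V\subseteq[-1,1]^n$, we have $\mathbb E\exp(\alpha G_\alpha)\le\exp(\alpha\,\mathbb EG_{\alpha/2})$.

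*Proof.* We use the dual form of the Gaussian transportation inequality [23, 24]: every Lipschitz $\Psi:\mathbb R^n\to\mathbb R$ satisfies
$$\mathbb E\exp\Big(\inf_{\mathbf u}\big\{\Psi(\mathbf u)+\tfrac12\|\mathbf g-\mathbf u\|_2^2\big\}\Big)\le\exp\big(\mathbb E\Psi(\mathbf g)\big).$$
Take $\Psi=\alpha G_{\alpha/2}$. For every $\mathbf u$ and every $\mathbf v\in\mathcal V$, completing the square gives
$$\Psi(\mathbf u)+\tfrac12\|\mathbf g-\mathbf u\|_2^2\ \ge\ \alpha\mathbf g^{\mathrm T}\mathbf v-\tfrac{\alpha^2}2\|\mathbf v\|_2^2-\tfrac{\alpha^2}2\|\mathbf v\|_1\ \ge\ \alpha\big(\mathbf g^{\mathrm T}\mathbf v-\alpha\|\mathbf v\|_1\big),$$
where we used $\|\mathbf v\|_2^2\le\|\mathbf v\|_1$. The infimum is therefore at least $\alpha G_\alpha(\mathbf g)$. ∎

For $\mathcal Y=\{-1,1\}$, let $\bar{\mathrm p}(x,y)=\mathrm p^*(x,-y)$. We call a distribution *uninformative* if its label is uniform and independent of the instance.

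**Lemma 4.** If $\mathcal U^{\mathcal T}$ contains $t\bar{\mathrm p}+(1-t)\mathrm r$ for some $t\in(0,1]$ and some uninformative $\mathrm r$, then every MRC has risk at least $1/2$.

*Proof.* Uniform guessing has loss $1/2$ under every distribution. An MRC $\mathrm h$ therefore satisfies $t(1-R(\mathrm h))+(1-t)/2\le R^{\mathcal T}\le1/2$. ∎

## B Proof of Theorem 1

**Feature mapping.** Let $\gamma=3/B\le1$ and $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/m$. Instances are pairs $x=(s,\boldsymbol\zeta)\in\{-1,1\}\times\{-1,1\}^m$, and
$$\Phi(x,y)=\gamma\,ys\,\mathbf 1+\mathbf P\boldsymbol\zeta .$$
The components lie in $[-3,3]$, so $\|\mathbf d\|_2\le6\sqrt m$.

A feasible function has the form $f=-\nu-u\,ys-\boldsymbol\mu^{\mathrm T}\mathbf P\boldsymbol\zeta$, with $u=\gamma\mathbf 1^{\mathrm T}\boldsymbol\mu$. Let $b_0=-\nu-\max_{\boldsymbol\zeta}\boldsymbol\mu^{\mathrm T}\mathbf P\boldsymbol\zeta$, and note that $b_0\le-\nu$. Feasibility gives $b_0\ge\max\{|u|,1/2\}$. If $u'$ is the projection of $u$ onto $[-1/2,1/2]$, then
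$$f\ge b_0-u\,ys\ge1/2-u'ys .$$
The last function is feasible. Its parameters $\boldsymbol\mu'=u'\mathbf 1/(\gamma m)$ and $\nu'=-1/2$ satisfy $\|\boldsymbol\mu'\|_2\le\|\boldsymbol\mu\|_2$ and $|\nu'|\le|\nu|$. Every minimum-norm solution of (1) with $\lambda=0$ thus has this form. Hence $M_\Phi\le1/(2\gamma\sqrt m)$ and $B_\Phi\le B$.

**Distributions.** Let $c_0\le1/4$ be a universal constant to be fixed below, and set
$$\omega=c_0\min\Big\{1,\sqrt{\frac{\log(m/\delta)}n}\Big\},\qquad\theta=\min\Big\{1,\frac\omega{18\gamma}\Big\},\qquad k=\lfloor m/2\rfloor .$$
Under $\mathrm p^*$, the instance is uniform and $y=s$ with probability $(1+\theta)/2$ given the instance. Then $\boldsymbol\tau_\infty=\gamma\theta\mathbf 1$, and the feasible function $(1-ys)/2$ shows that $R^{\boldsymbol\tau_\infty}\le(1-\theta)/2$.

For $\mathcal J\subseteq\{1,\ldots,k\}$, let $\mathrm p_{\mathcal J}$ be the same distribution, except that the independent signs $\zeta^{(l)}$ with $l\in\mathcal J$ have mean $-2\omega$. For $l\in\mathcal J$,
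$$\mathbb E_{\mathrm p_{\mathcal J}}\Phi^{(l)}=\gamma\theta-2\omega(1-|\mathcal J|/m)\le\gamma\theta-\omega .$$
Write $\mathbb P$ and $\mathbb P_{\mathcal J}$ for probabilities when the samples come from $\mathrm p^*$ and $\mathrm p_{\mathcal J}$. Any internal randomness of the intervals is treated as part of the data. Let
$$\mathcal N=\{l\le k:\ a^{(l)}>\gamma\theta-\omega\}.$$
The coverage condition implies
$$\mathbb P_{\mathcal J}\{\mathcal J\cap\mathcal N\ne\emptyset\}\le\delta\quad\text{for every }\mathcal J.\tag{9}$$
The density of $\mathbb P_{\mathcal J}$ with respect to $\mathbb P$ is $\prod_{l\in\mathcal J}L_l$, where $L_l=\prod_{i=1}^n(1-2\omega\zeta_i^{(l)})$. Under $\mathbb P$ the $L_l$ are independent with mean 1. With $A=(1-4\omega^2)^{-n}$, they satisfy
$$\mathbb EL_l^2\le\mathbb EL_l^{-1}=A\le e^{8n\omega^2}\le(m/\delta)^{8c_0^2}.$$

**Many intervals are wide.** We claim that
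$$\mathbb P\{|\mathcal N|\ge3k/4\}\le7/10.\tag{10}$$

*Case 1: $A\le\delta^{-1/3}$.* By Cauchy–Schwarz and (9),
$$\mathbb P\{l\in\mathcal N\}\le\big(A\,\mathbb P_{\{l\}}\{l\in\mathcal N\}\big)^{1/2}\le\delta^{1/3}<0.47 .$$
Markov's inequality gives (10).

*Case 2: $A\le k^{1/8}$ and $k\ge k_0$, for a sufficiently large universal $k_0$.* Below, $o(1)$ denotes terms bounded by a function of $k$ alone that tends to zero. Include each $l\le k$ in $\mathcal J$ independently with probability $r=k^{-3/4}$, and let $\mathbb Q$ be the resulting mixture of the $\mathbb P_{\mathcal J}$. Its density $\prod_l(1-r+rL_l)$ has second moment at most
$$(1+r^2A)^k\le\exp(k^{-3/8}).$$
Hence the total variation distance between $\mathbb Q$ and $\mathbb P$ is $o(1)$.

Let $\mathcal E$ be the event that $|\mathcal N|\ge3k/4$ and that at least $k/2$ indices satisfy $L_l\ge k^{-3/16}$. We have $\mathbb P\{L_l<k^{-3/16}\}\le Ak^{-3/16}\le k^{-1/16}$, so the second condition fails with $\mathbb P$-probability $o(1)$.

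Given the data, the events $\{l\notin\mathcal J\}$ are independent, with probabilities
$$\frac{1-r}{1-r+rL_l}\le\frac1{1+rL_l}.$$
On $\mathcal E$, at least $k/4$ indices in $\mathcal N$ have $rL_l\ge k^{-15/16}$. The conditional probability of $\mathcal J\cap\mathcal N=\emptyset$ is then at most $(1+k^{-15/16})^{-k/4}=o(1)$. Averaging (9) over $\mathcal J$ gives $(1-o(1))\,\mathbb Q(\mathcal E)\le\delta$. The left side of (10) is therefore at most $1/10+o(1)$, which proves (10) in this case.

A sufficiently small $c_0$ ensures that one of the two cases applies. Indeed, $m\le3k$. If $k\ge\max\{k_0,1/\delta\}$, then $m/\delta\le k^3$ and Case 2 applies. Otherwise $m/\delta\le3k_0/\delta^2$, which is at most a fixed power of $1/\delta$, and Case 1 applies.

**Risk of the MRC.** Let $\mathcal S=\{1,\ldots,k\}\setminus\mathcal N$. By (10), with probability at least $1/5$ the intervals contain $\boldsymbol\tau_\infty$ and $|\mathcal S|>k/4\ge m/12$. On this event,
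$$\omega'=\frac{3\gamma\theta m}{2|\mathcal S|}\le18\gamma\theta\le\omega,$$
so the intervals also contain
$$\boldsymbol\tau_\infty-\omega'\mathbf 1_{\mathcal S}=-\tfrac12\gamma\theta\,\mathbf 1-\omega'\,\mathbf P\mathbf 1_{\mathcal S}.$$
This vector is the expectation of $\Phi$ under $(\bar{\mathrm p}+\mathrm r)/2$, where $\mathrm r$ is uninformative with $\mathbb E_{\mathrm r}\boldsymbol\zeta=-2\omega'\mathbf 1_{\mathcal S}$. By Lemma 4,
$$R^{\mathbf a,\mathbf b}\ge R(\mathrm h^{\mathbf a,\mathbf b})\ge1/2\ge R^{\boldsymbol\tau_\infty}+\theta/2 .$$
The result follows because $\theta=\min\{1,B\omega/54\}$ and $B\ge3$. ∎

## C Proof of Theorem 2

Components with $d^{(l)}=0$ are constant and can be discarded. Let
$$N_1(\mathbf w)=\mathbf d^{\mathrm T}|\mathbf w|,\qquad N_2(\mathbf w)=\|\mathbf d\|_2\|\mathbf w\|_2 .$$
Fix $j\in\{1,2\}$, let $\mathcal W=\{\mathbf w:N_j(\mathbf w)\le1\}$, and define
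$$\Gamma=\min_{\mathrm q}\max_{\mathbf w\in\mathcal W}\mathbf w^{\mathrm T}\big(\boldsymbol\tau_n-(1-\varepsilon)\boldsymbol\tau_\infty-\varepsilon\,\mathbb E_{\mathrm q}\Phi\big).$$
Then $\boldsymbol\tau_\infty\in\mathcal T_j$ if and only if $\Gamma\le\lambda_j$. By the minimax theorem,
$$\Gamma=\max_{\mathbf w\in\mathcal W}\big\{\mathbf w^{\mathrm T}(\boldsymbol\tau_n-\boldsymbol\tau_\infty)-\varepsilon s(\mathbf w)\big\},\qquad s(\mathbf w)=\max_{x,y}\mathbf w^{\mathrm T}(\Phi(x,y)-\boldsymbol\tau_\infty)\ge0 .$$
Let $\mathbf w$ be a maximizer. Since $\Gamma\ge0$, we have $\mathbf w^{\mathrm T}(\boldsymbol\tau_n-\boldsymbol\tau_\infty)\ge0$.

Let $\Phi_1,\ldots,\Phi_n$ be the features of the samples, let $\Phi'_1,\ldots,\Phi_n'$ be independent copies, and put $\mathbf z_i=\Phi_i-\Phi_i'$. The numbers $s(\mathbf w)-\mathbf w^{\mathrm T}(\Phi_i-\boldsymbol\tau_\infty)$ and $s(\mathbf w)-\mathbf w^{\mathrm T}(\Phi'_i-\boldsymbol\tau_\infty)$ are nonnegative, so their sum bounds their absolute difference $|\mathbf w^{\mathrm T}\mathbf z_i|$. Writing $\mathbb E'$ for the expectation over the copies, we obtain
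$$\mathbb E'\sum_i|\mathbf w^{\mathrm T}\mathbf z_i|\le2n\,s(\mathbf w)-n\,\mathbf w^{\mathrm T}(\boldsymbol\tau_n-\boldsymbol\tau_\infty)\le2n\,s(\mathbf w).$$
Consequently,
$$n\Gamma\le\mathbb E'\max_{\mathbf w\in\mathcal W}\sum_i\Big(\mathbf w^{\mathrm T}\mathbf z_i-\frac\varepsilon2|\mathbf w^{\mathrm T}\mathbf z_i|\Big).$$

Let $\mathcal V=\{(\mathbf w^{\mathrm T}\mathbf z_i)_{i\le n}:\mathbf w\in\mathcal W\}\subseteq[-1,1]^n$ and $\alpha=\varepsilon/\sqrt{2\pi}$. The $\mathbf z_i$ are independent and symmetric, so their joint law is unchanged if they are multiplied by the signs $\sigma_i$ of an independent standard Gaussian vector $\mathbf g$. Also, $\sigma_i=\sqrt{\pi/2}\;\mathbb E[g^{(i)}\mid\sigma_i]$. Two applications of Jensen's inequality give
$$\mathbb E\exp\Big(\frac{\varepsilon n\Gamma}\pi\Big)\le\mathbb E\exp\Big(\frac\varepsilon\pi\max_{\mathbf v\in\mathcal V}\Big\{\sqrt{\tfrac\pi2}\,\mathbf g^{\mathrm T}\mathbf v-\frac\varepsilon2\|\mathbf v\|_1\Big\}\Big)=\mathbb E\exp(\alpha G_\alpha).$$

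We now condition on the $\mathbf z_i$ and apply Lemma 3.

- For $j=1$, the set $\mathcal W$ is the convex hull of the points $\pm\mathbf e_l/d^{(l)}$. Lemma 2 gives $\alpha\,\mathbb EG_{\alpha/2}\le96\sqrt{2m}\le136\sqrt m$.
- For $j=2$, we have $\mathbb EG_{\alpha/2}\le\mathbb E\|\sum_ig^{(i)}\mathbf z_i\|_2/\|\mathbf d\|_2\le\sqrt n$, so $\alpha\,\mathbb EG_{\alpha/2}\le\varepsilon\sqrt n$.

In both cases, Markov's inequality gives $\mathbb P\{\Gamma>\lambda_j\}\le\delta$.

Finally, if $\mathrm p\in\mathcal U^{\mathcal T_1}$, then $(1-\varepsilon)\mathrm p+\varepsilon\mathrm q\in\mathcal U^{\mathbf a,\mathbf b}$ for some $\mathrm q$. Hence
$$L^{\mathbf a,\mathbf b}\le(1-\varepsilon)\,\ell(\mathrm h^{\mathbf a,\mathbf b},\mathrm p)+\varepsilon\,\ell(\mathrm h^{\mathbf a,\mathbf b},\mathrm q)\le R^{\mathbf a,\mathbf b},$$
and (3) follows from $0\le\ell\le1$. ∎

## D Proof of Theorem 3

We keep the notation $N_1,N_2$ of Appendix C, and write $\mathbb E_n$ for the sample average and $R_\infty=R^{\boldsymbol\tau_\infty}$.

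Let $f=-\Phi^{\mathrm T}\boldsymbol\mu-\nu$ be feasible, and let $\mathrm h$ satisfy $1-\mathrm h\le f$. For $\mathrm p\in\mathcal U^{\mathcal T_i}$, take $\mathrm q$ as in the definition of $\mathcal T_i$. Since $f\ge0$,
$$(1-\varepsilon)\,\ell(\mathrm h,\mathrm p)\le\mathbb E_{(1-\varepsilon)\mathrm p+\varepsilon\mathrm q}f\le\mathbb E_nf+\lambda_iN_i(\boldsymbol\mu).\tag{11}$$

Let $f_\infty=-\Phi^{\mathrm T}\boldsymbol\mu_\infty-\nu_\infty$ and $\beta=N_1(\boldsymbol\mu_\infty)$. Under $\mathrm p^*$, the function $f_\infty$ has mean $R_\infty$ and takes values in $[0,R_\infty+\beta]$, so its variance is at most $R_\infty\beta$. By Bernstein's inequality [25, Theorem 2.10], with probability at least $1-\delta$,
$$\mathbb E_nf_\infty\le R_\infty+\sqrt{\frac{2R_\infty\beta\log(1/\delta)}n}+\frac{\beta\log(1/\delta)}{3n}\le(1+\varepsilon)R_\infty+\frac{\beta\log(1/\delta)}{\varepsilon n}.\tag{12}$$
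The last term is at most $\lambda_iN_i(\boldsymbol\mu_\infty)$ for both values of $i$. As $\varepsilon\le1/2$, it follows that
$$\frac{\mathbb E_nf_\infty+\lambda_iN_i(\boldsymbol\mu_\infty)}{1-\varepsilon}\le(1+4\varepsilon)R_\infty+4\lambda_iN_i(\boldsymbol\mu_\infty).\tag{13}$$

By (1), $R^{\mathbf a,\mathbf b}\le\mathbb E_nf_\infty+\lambda_1N_1(\boldsymbol\mu_\infty)$. Theorem 2 and (13) then give (5). To obtain (6), take the minimum-norm solution, for which $N_i(\boldsymbol\mu_\infty)\le B_\Phi$, and combine Theorem 2, (11), and (13).

For the two particular cases, we bound the terms of (6).

1. If $B\ge\sqrt m$, then $\varepsilon R_\infty\le\sqrt{R_0\kappa}$ and $\lambda_1B\le136\pi\kappa/\varepsilon=136\pi\max\{2\kappa,\sqrt{R_0\kappa}\}$.
2. If $B<\sqrt m$, then $\varepsilon R_\infty\le\sqrt\kappa$ and $\lambda_2B\le\pi\sqrt\kappa+\pi\kappa/\varepsilon\le2\pi(\sqrt\kappa+\kappa)$. ∎

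For point estimates, apply (11) with $\mathrm p=\mathrm p^*$ to the minimum-norm solution of (1) at $\boldsymbol\tau_n$ with $\lambda=0$. The corresponding rule satisfies
$$R(\mathrm h^{\boldsymbol\tau_n})\le\frac{R^{\boldsymbol\tau_n}+\lambda_iB_\Phi}{1-\varepsilon}.$$
Since $R^{\boldsymbol\tau_n}\le\mathbb E_nf_\infty$, inequality (12) bounds this by the right side of (6), on the same event.

## E Proof of Theorem 4

Let $j$ be a power of two with $1\le j\le\min\{m/4,B^2/144\}$, and put $\Lambda=B/(12\sqrt j)\ge1$. We will use two choices of $j$, one for each term in $\kappa$.

**Feature mapping.** Instances are triples $x=(l,s_1,s_2)$, with a block index $l\in\{1,\ldots,j\}$ and two scores $s_1,s_2\in\{-1,1,*\}$. For $i=1,2$, let
$$u_i(x,y)=\begin{cases}\Lambda&\text{if }s_i=*,\\ \mathbb I\{s_i\ne y\}&\text{otherwise.}\end{cases}$$
Let $\mathbf v(x,y)\in\mathbb R^{4j}$ equal $(1,u_1,u_2,0)$ in its $l$-th group of four components and zero elsewhere. Define $\Phi=\mathbf H\mathbf v$, where $\mathbf H$ is a Hadamard matrix of order $4j$, and pad $\Phi$ with zeros up to $m$ components. The components of $\Phi$ are bounded in absolute value by $3\Lambda$, so $\|\mathbf d\|_2\le12\Lambda\sqrt j=B$.

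We next show that $M_\Phi\le1$. On each block, a feasible function has the form $c_0+c_1u_1+c_2u_2$. The following changes preserve feasibility and do not increase the function anywhere.

- If $c_i<0$ for some $i\in\{1,2\}$, replace $u_i$ by the constant $\Lambda$. This amounts to evaluating the function at the instance with $s_i=*$. Afterwards $c_1,c_2\ge0$, and evaluation at $s_1=s_2=y$ gives $c_0\ge0$.
- Lower any coefficient larger than 1 to 1. Feasibility is kept because each of $1,u_1,u_2$ is feasible by itself.

Thus, for $\lambda=0$, problem (1) always has an optimal function $\mathbf c^{\mathrm T}\mathbf v$ with $\mathbf c\in[0,1]^{4j}$. Its parameters are $\nu=0$ and $\boldsymbol\mu=-\mathbf H\mathbf c/(4j)$, and $\|\boldsymbol\mu\|_2\le1$. Therefore $B_\Phi\le B$.

**Distributions.** For an array $e=(e_{l,i})\in[0,1/2]^{j\times2}$ we define two distributions. In both, $l$ and $y$ are uniform and independent.

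- Under $\mathrm p_e$, the scores are conditionally independent given $l$ and $y$. Score $s_i$ equals $*$ with probability $e_{l,i}/\Lambda$ and equals $y$ otherwise.
- Under $\mathrm q_e$, the pair of scores equals $(-y,y)$ with probability $e_{l,1}$, $(y,-y)$ with probability $e_{l,2}$, and $(y,y)$ otherwise.

In both cases the mean of $u_i$ given $l$ is $e_{l,i}$, so the two distributions have the same feature expectation $\boldsymbol\tau(e)$. For a rule $\mathrm h$, let
$$\beta_l=\tfrac12\big(\mathrm h(1\,|\,(l,1,-1))+\mathrm h(-1\,|\,(l,-1,1))\big)$$
be the probability with which it follows the first score when the scores disagree. Counting only the errors on disagreements gives
$$\ell(\mathrm h,\mathrm q_e)\ge\frac1j\sum_l\big(\beta_le_{l,1}+(1-\beta_l)e_{l,2}\big).\tag{14}$$
The function that equals, on each block, the $u_i$ with the smaller mean is feasible. Together with (14), this shows that
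$$R^{\boldsymbol\tau(e)}=\frac1j\sum_l\min\{e_{l,1},e_{l,2}\}.\tag{15}$$

For a number $\xi>0$ to be chosen, let $\theta=\min\{1/4,\max\{\sqrt{R_0\xi},\xi\}\}$, so that $\theta^2/(R_0+\theta)\le\xi$. Suppose that $e'$ is obtained from $e$ by raising $r$ entries from $R_0$ to $R_0+\theta$. Bounding the KL divergence of two Bernoulli laws by their $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm p_e^{\otimes n}\,\|\,\mathrm p_{e'}^{\otimes n}\big)\le\frac{rn}j\cdot\frac{2\theta^2}{\Lambda(R_0+\theta)}\le\frac{2rn\xi}{j\Lambda}.\tag{16}$$

**Dependence on $m$.** Take $j$ as large as allowed and $\xi=\xi_1=j\Lambda/(64n)$. For $\sigma\in\{1,2\}^j$, consider the array with $e_{l,\sigma_l}=R_0$ for every $l$ and all other entries equal to $R_0+\theta$. By (15), its smallest minimax risk is $R_0$.

Select an MRC for $\mathcal T$ as a function of the data, and let
$$W_\sigma=\frac1j\sum_l\big|\mathbb I\{\sigma_l=1\}-\beta_l\big|\in[0,1].$$
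Whenever $\boldsymbol\tau(e)\in\mathcal T$, inequality (14) gives $R^{\mathcal T}\ge R_0+\theta W_\sigma$.

Suppose that $\sigma$ and $\sigma'$ differ only in block $l$. Raising one entry of either array produces the same array, and (16) bounds each of the two divergences by $1/32$. By Pinsker's inequality and the triangle inequality, the laws of the samples under $\sigma$ and $\sigma'$ are within $1/4$ in total variation. The expectations of the $l$-th terms of $W_\sigma$ and $W_{\sigma'}$, before division by $j$ and each under its own law, therefore sum to at least $3/4$.

Averaging over $l$ and $\sigma$, some $\sigma$ satisfies $\mathbb E_\sigma W_\sigma\ge3/8$, and hence $\mathbb P_\sigma\{W_\sigma\ge1/16\}\ge1/3$. For this distribution, with probability at least $1/3-\delta>1/5$,
$$R^{\mathcal T}\ge R_0+\theta/16 .$$

**Dependence on $\delta$.** Take $j=1$ and $\xi=\xi_2=\Lambda\log(1/\delta)/(16n)$. Let $e=(R_0,R_0)$, $e'=(R_0+\theta,R_0+\theta)$, and $\mathrm p^*=\mathrm p_e$. The divergence in (16) is at most $\frac14\log(1/\delta)$.

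For any two laws $P,Q$ and any event $\mathcal E$, data processing gives
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\log2 .$$
The event $\{\boldsymbol\tau(e')\notin\mathcal T\}$ has probability at most $\delta$ under $\mathrm p_{e'}$. Its probability under $\mathrm p^*$ is thus at most $1/4+\log2/\log10<3/5$. On its complement, (15) gives $R^{\mathcal T}\ge R_0+\theta$.

Finally, $\xi_1=B\sqrt j/(768n)$ with $j\ge\frac12\min\{m/4,B^2/144\}$, and $\xi_2=B\log(1/\delta)/(192n)$. The larger of the two is at least a universal constant times $\kappa$. The corresponding construction proves the theorem. ∎

## F Proof of Theorem 5

**Upper bound.** For two labels and binary features, the feasibility constraints are linear inequalities in the $m+1$ variables $\boldsymbol\mu,\nu$. Their coefficients and right sides are integers of absolute value at most 2.

For $\lambda=0$, the optimum of (1) is attained on a minimal face, which is the solution set of some of these constraints taken as equalities. Choose a maximal nonsingular square submatrix of that system and set the remaining variables to zero. By Cramer's rule and Hadamard's inequality, each coordinate of the resulting solution has absolute value at most $(2\sqrt{m+1})^{m+1}$. The first part follows, since $\|\mathbf d\|_2\le\sqrt m$.

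**An ill-conditioned basis.** Alon and Vu [22] proved that the largest absolute value of an entry of the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$ is $N^{(1/2+o(1))N}$. Let $\mathbf A_0$ attain this value for $N=k-1$, and set
$$\mathbf A=\begin{pmatrix}1&\mathbf 1^{\mathrm T}\\ \mathbf 1&\mathbf 1\mathbf 1^{\mathrm T}-2\mathbf A_0\end{pmatrix}\in\{-1,1\}^{k\times k}.$$
By the Schur complement formula, $\mathbf A$ is invertible and the lower right block of its inverse is $-\mathbf A_0^{-1}/2$.

After permuting the rows of $\mathbf A$ and changing the signs of some columns, the vector $\mathbf w=\mathbf A^{-1}\mathbf e_1$ is nonnegative and satisfies $\|\mathbf w\|_1\ge k^{(1/2+o(1))k}$. Let $\eta=1/\|\mathbf w\|_1$, and let $\mathbf v_1,\ldots,\mathbf v_k$ be the columns of $\mathbf A$. The numbers $\eta w^{(i)}$ form a probability vector, and
$$\sum_i\eta w^{(i)}\mathbf v_i=\eta\,\mathbf e_1 .$$
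Since the columns are linearly independent, some $\mathbf u$ satisfies $\mathbf u^{\mathrm T}\mathbf v_i=1$ for all $i$.

**The examples.** For types I and II, instances are pairs $(\mathbf x,z)$ in
$$\mathcal X=\{(\pm\mathbf v_i,0):i\le k\}\ \cup\ \big(\{-1,1\}^k\times\{1\}\big).$$
For type I we take $\Phi=(\mathbb I\{x^{(1)}=y\},\ldots,\mathbb I\{x^{(k)}=y\},z)$, and for type II we threshold the $k+1$ attributes. For type III the instance set is the whole cube, and $z$ is omitted in what follows.

Under $\mathrm p^*$, the label is uniform, $z=0$, and $\mathbf x=y\mathbf v_i$ with probability $\eta w^{(i)}$. Then $y\,\mathbf u^{\mathrm T}\mathbf x=1$ almost surely, so $\mathrm p^*$ is linearly separable. Moreover, $\mathbb E_{\mathrm p^*}[y\mathbf x]=\eta\mathbf e_1$. Define
$$f=\tfrac12\big(1-y\,\mathbf u^{\mathrm T}\mathbf x+z\|\mathbf u\|_1\big)\ \text{ for types I and II},\qquad f=\tfrac12\big(1-y\,\mathbf u^{\mathrm T}\mathbf x\big)^2\ \text{ for type III}.$$
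In each case $f$ is an affine function of $\Phi$, it is nonnegative, and its values for the two labels sum to at least 1. It is therefore feasible. It vanishes on the support of $\mathrm p^*$, so $R^{\boldsymbol\tau_\infty}=0$.

**General confidence regions.** Let $\mathrm r$ and $\mathrm r'$ both have $z=1$ and $\mathbf x$ uniform on the cube. Let $\mathrm r$ be uninformative, and let $y=-x^{(1)}$ under $\mathrm r'$. Define
$$\mathrm p'=\frac{\mathrm p^*+2\eta\,\mathrm r'}{1+2\eta},\qquad\mathrm q=\frac{\bar{\mathrm p}+2\eta\,\mathrm r}{1+2\eta}.$$
These two distributions have the same instance marginal. Both are invariant under $(\mathbf x,y)\mapsto(-\mathbf x,-y)$, so $y$, $yz$, and $yx^{(j)}x^{(j')}$ have mean zero under both. The mean of $y\mathbf x$ is $-\eta\mathbf e_1/(1+2\eta)$ under both. Hence $\mathbb E_{\mathrm p'}\Phi=\mathbb E_{\mathrm q}\Phi$ for all three types.

The laws of $n$ samples from $\mathrm p^*$ and from $\mathrm p'$ are within $2\eta n$ in total variation. Under $\mathrm p^*$, the region therefore contains $\mathbb E_{\mathrm p'}\Phi$ with probability at least $1-\delta-2\eta n$. On this event $\mathrm q\in\mathcal U^{\mathcal T}$, and Lemma 4 applies.

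**Confidence intervals.** We may assume $\eta\le1/2$, as the claim is otherwise vacuous. The event $\{x^{(1)}=y\}$ has probability $(1+\eta)/2$ under $\mathrm p^*$. Let $\mathrm p''$ give it probability $(1-\eta)/2$, keeping the conditional laws on the event and on its complement. Then
$$\mathrm{KL}(\mathrm p^*\|\mathrm p'')=\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2 .$$
By Pinsker's inequality, with probability at least $1-2\delta-2\eta\sqrt n$ under $\mathrm p^*$, the intervals contain both $\mathbb E_{\mathrm p^*}\Phi$ and $\mathbb E_{\mathrm p''}\Phi$.

For types I and II, each component of $\Phi$ depends on the label and at most one attribute. The pair $(x^{(1)},y)$ has the same law under $\bar{\mathrm p}$ and $\mathrm p''$. Every other attribute has the same joint law with $y$ under $\bar{\mathrm p}$ and $\mathrm p^*$. Each component of $\mathbb E_{\bar{\mathrm p}}\Phi$ thus equals the corresponding component of one of the two vectors above. Hence $\bar{\mathrm p}\in\mathcal U^{\mathbf a,\mathbf b}$, and Lemma 4 with $t=1$ completes the proof. ∎
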